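# Markov Bases for Decomposable Graphical Models with a Few Bounded Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primitive data swaps link all the tables that share the clique marginals of a decomposable graph. We ask how much of this property survives when $s$ cells are structural zeros or are confined to given intervals. For every decomposable graph and any numbers of categories, moves that relocate at most $16s^34^s$ individuals suffice when $s\ge1$. An exponential bound is unavoidable: for a four-variable Markov chain with enough categories, $s$ structural zeros can force a move of at least $2^{s/16}$ individuals. For a fixed decomposable graph with unrestricted numbers of categories, the worst case is exponential in $s$ if and only if the graph contains an induced path on four vertices. Primitive swaps always suffice for one bounded cell, and can fail for two.

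**Keywords:** Decomposable log-linear models; Disclosure limitation; Incomplete contingency tables; Markov bases; Structural zeros.

## 1 Introduction

An agency that perturbs a table of counts usually has more to respect than the marginals it has released. Some combinations of categories are impossible, some counts are already public, and some sensitive cells may have to be emptied. Similar restrictions arise in exact conditional inference. In a capture-recapture study, for instance, the cell of individuals missed by every list is a structural zero (Fienberg, 1972). The sampling method of Diaconis and Sturmfels (1998) then requires moves that link the tables without ever violating the restrictions.

For unrestricted tables, Dobra (2003) proved that swaps between two individuals are enough when the fixed marginals are the cliques of a decomposable graph; see also Hoşten and Sullivant (2002). His proof reduces the problem to two-way tables, for which restrictions are also well understood. Aoki and Takemura (2005) found the minimal Markov basis of a two-way table with structural zeros. A move of $q$ individuals in that basis requires $q^2-2q$ zeros, so $s$ zeros call for moves of at most $1+\sqrt{s+1}$ individuals. Rapallo and Yoshida (2010) showed that primitive swaps suffice for two-way tables with positive upper bounds, and studied bounds on a subset of the cells computationally.

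In higher dimensions one can use a universal Markov basis (Rapallo and Rogantin, 2007), but its moves grow with the size of the table. De Loera and Onn (2006) encoded arbitrary bounded integer programs in three-way tables with fixed one-way marginals and structural zeros. Their result excludes a bound that ignores the zeros. Since the encoding forbids almost every cell, it does not determine the effect of a given number of them.

We determine this effect, in the worst case, up to a constant in the exponent. Section 2 fixes the notation. Section 3 gives a bound that depends only on the number $s$ of restricted cells, and shows that Dobra's basis remains valid when $s=1$. In Section 4 we construct tables that need exponentially large moves, and identify the decomposable graphs for which such tables exist. Section 5 contains examples, including the problem of replacing a table that has sensitive cells. Section 6 lists what remains open.

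## 2 Data Swapping under Cell Bounds

Let $\mathcal G$ be a decomposable graph on $k$ categorical variables, with cliques $D_1,\dots,D_r$. We regard a table $\mathbf x$ as a multiset of *records*, with $x(i)$ copies of the cell $i$. We write $i_D$ for the restriction of a cell to a set $D$ of variables, and $\mathbf x_D$ for the $D$-marginal.

Given a set $Z$ of cells and integers $0\le l(z)\le u(z)$, the *admissible* tables form the set

$$\mathbf T=\{\mathbf x:\ \mathbf x_{D_t}=\mathbf n_{D_t}\text{ for all }t,\quad l(z)\le x(z)\le u(z)\text{ for all }z\in Z\}.\tag{1}$$

A structural zero has $u(z)=0$. A *move* replaces a subtable by another with the same clique marginals. Its *degree* is the number of records removed, after common records are cancelled.

**Definition 1.** *The number $\mu_{\mathcal G}(s)$ is the least $q$ such that moves of degree at most $q$ link any two tables of $\mathbf T$ within $\mathbf T$, for all numbers of categories, all marginals, all sets $Z$ with $|Z|\le s$, and all bounds.*

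Subtracting $l(z)$ from each bounded cell does not affect the moves. We therefore assume that $l=0$.

Order the cliques in a perfect sequence (Lauritzen, 1996). Put $H_0=\emptyset$, $H_t=D_1\cup\dots\cup D_t$ and $S_t=H_{t-1}\cap D_t$. For $t\ge2$, some earlier clique contains $S_t$, and taking it as the parent of $D_t$ gives a junction tree. Let $U_t$ consist of the variables outside $S_t$ that occur in $D_t$ or its descendants. Then $U_t\cap H_{t-1}=\emptyset$.

Two records that agree on $S_t$ can exchange their values on $U_t$ without changing the marginals. Denote the set of these primitive swaps by $\mathcal F(\mathcal G)$. Dobra's theorem states that $\mathcal F(\mathcal G)$ links the tables of $\mathbf T$ when $Z=\emptyset$.

## 3 Markov Bases for Decomposable Models with Bounded Cells

Let $|Z|=s\ge1$. We describe how each record avoids $Z$ by marking a few of its clique values. The marks have to satisfy only $2s-1$ linear equations, however large the model is. Classifying vectors by their first departure from a forbidden list is a familiar device in optimization; see Lawler (1972) and Angulo et al. (2015).

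A *prefix* of level $t$ is a restriction $z_{H_t}$ with $z\in Z$. The prefixes form a tree whose root is the empty prefix $\varnothing$ and whose leaves are the cells of $Z$. Whenever a prefix has at least two children, delete the edges to its children. There remain $d\le2s-1$ paths, which we call *segments*. Let $[p]\in\mathbb Z^d$ be the unit vector of the segment containing $p$.

A record $i$ is *clean* at level $t$ if $i_{H_t}$ is not a prefix. Its *cost* is the first level at which it is clean, or $r+1$ if $i\in Z$. The cost of a table is the sum of the costs of its records.

Cut each record $i$ into $r$ *pieces* $(t,i_{D_t})$. The resulting multiset depends only on the marginals. For each $z\in Z$ we add $u(z)$ further pieces, called *tickets* for $z$.

**Definition 2.** *Let $(t,e)$ be a piece, and let $p$ be a prefix of level $t-1$ that agrees with $e$ on $S_t$. Write $pe$ for their joint assignment on $H_t$. The piece may carry the label $p$ in two cases:*

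1. *a turn: $pe$ is a prefix in a different segment from $p$. The label has vector $[pe]-[p]$ and cost $0$;*
2. *an exit: $pe$ is not a prefix. The label has vector $-[p]$ and cost $t$.*

*A ticket for $z$ may carry the label $z$, with vector $-[z]$ and cost $r+1$. Any piece may be blank, with vector and cost zero.*

An admissible table has a *natural labelling*. Each record labels those of its pieces at which its successive restrictions make a turn or an exit. A record in $Z$ also takes and labels a ticket, which then counts as one of its pieces. The vectors of one record telescope to $-[\varnothing]$, and the costs of its labels add up to its cost. The first lemma is a partial converse.

**Lemma 1.** *Let $\mathbf w$ have $n$ records. Label its clique pieces and some tickets so that the vectors sum to $-n[\varnothing]$. Then there is a table $\mathbf w'$ with the marginals of $\mathbf w$ such that:*

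*(a) $w'(z)$ is at most the number of labelled tickets for $z$, for every $z\in Z$;*

*(b) the cost of $\mathbf w'$ is at most the cost of the labelling;*

*(c) if equality holds in (b), the natural labelling of $\mathbf w'$ has the given multiset of labelled pieces.*

*Proof.* Every label leaves a segment, and a turn also enters a segment at its top. By hypothesis, $n$ labels leave the root segment, and every other segment is left as often as it is entered. We can therefore divide the labels into $n$ *itineraries*. Each follows a path from the root of the prefix tree, contains exactly the turns on that path, and ends with an exit or a ticket.

We build one record for each itinerary, one clique at a time. After step $t$, the partial records will have the marginals of $\mathbf w$ on $D_1,\dots,D_t$. Each will either be clean or be *on course*, that is, equal to the prefix of level $t$ on its path.

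At step $t$, consider the records that are on course and whose itineraries have a label on a piece of level $t$. Give each of them that piece, which agrees with it on $S_t$ by Definition 2. Distribute the other pieces of level $t$ among the other records, subject only to agreement on $S_t$. This is possible because the partial records and the pieces have the same $S_t$-marginal.

A clean record stays clean. A record that receives its own labelled piece makes the prescribed turn or exit. Any other record on course is at a prefix with only one child. It either stays on course or becomes clean earlier than its itinerary prescribes.

Thus a record ends in $Z$ only if its itinerary holds a ticket for that cell, and no record costs more than its itinerary. If equality holds, no record becomes clean early, which gives (c). ■

**Lemma 2.** *If two tables in $\mathbf T$ have the same multiset of labelled pieces in their natural labellings, then $\mathcal F(\mathcal G)$ links them within $\mathbf T$.*

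*Proof.* Call the tables $\mathbf x$ and $\mathbf y$. They have equally many records making any given exit, and equal counts on $Z$. Summing these numbers shows that they have equally many records extending any given prefix.

We have $\mathbf x_{H_1}=\mathbf y_{H_1}$. Suppose that $\mathbf x_{H_{t-1}}=\mathbf y_{H_{t-1}}$. The $H_t$-marginals already agree on every cell whose restriction to $H_{t-1}$ is a prefix. Hence the records that are clean at level $t-1$ form two subtables with the same $H_{t-1}$-marginal and the same $D_t$-marginal.

We can equalize the $H_t$-marginals of these subtables by transposing $D_t$-values between records that agree on $S_t$. Carry out each transposition by swapping all of $U_t$. Only clean records are involved and their values on $H_{t-1}$ are unchanged, so the labels and the counts on $Z$ are preserved. Induction on $t$ completes the proof. ■

A *difference* is the vector of one label minus the vector of another label of the same piece, where a blank is allowed as a label. The next lemma is the usual estimate by circuits (Sturmfels, 1996, Chapter 4).

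**Lemma 3.** *A multiset of differences with sum zero can be partitioned into parts with sum zero and size at most $\beta(s)$, where $\beta(1)=2$ and $\beta(s)=16s^34^s$ for $s\ge2$.*

*Proof.* For $s=1$ the differences are $\pm1$, and we pair them.

In general, distinct prefixes of level $t-1$ lie in distinct segments, and their turns enter distinct segments that begin at level $t$. A difference therefore has at most four nonzero entries, all equal to $\pm1$. There are at most $2d$ label vectors, hence at most $4d^2$ distinct differences. Let $B$ be the matrix with these columns.

The multiplicities of a minimal part with sum zero form a vector in the cone $\{v\ge0:Bv=0\}$. This vector is a nonnegative combination of at most $4d^2$ extreme rays. By Cramer's rule and Hadamard's inequality, each ray has an integer generator with at most $d+1$ nonzero entries, none exceeding $2^d$. By minimality, no generator has a coefficient greater than one. The size of the part is thus at most $4d^2(d+1)2^d\le16s^34^s$. ■

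**Theorem 1.** *For every decomposable graph $\mathcal G$ and every $s\ge1$,*
$$\mu_{\mathcal G}(s)\le\beta(s)\le16s^34^s.$$

*Proof.* Fix a table $\mathbf y\in\mathbf T$ of minimum cost, and let $\mathbf x\in\mathbf T$. Identify equal pieces of the two tables, including the tickets, so that the number $\delta$ of pieces with different natural labels is as small as possible. If $\delta=0$, Lemma 2 links $\mathbf x$ to $\mathbf y$.

Suppose that $\delta>0$. The differences on these $\delta$ pieces sum to zero, so we can partition the pieces as in Lemma 3. For a part $Q$, let $\gamma(Q)$ be the change in cost when its labels in $\mathbf x$ are replaced by those in $\mathbf y$. Then

$$\sum_Q\gamma(Q)=\operatorname{cost}(\mathbf y)-\operatorname{cost}(\mathbf x)\le0.\tag{2}$$

Let $\mathbf w$ consist of the records of $\mathbf x$ that own a piece in $Q$. There are at most $\beta(s)$ of them. Take their pieces, together with any unowned tickets in $Q$, and relabel $Q$ as in $\mathbf y$. The sum of the vectors is unchanged, so Lemma 1 produces a table $\mathbf w'$. The table $\mathbf x^Q=\mathbf x-\mathbf w+\mathbf w'$ is admissible, because its records in $Z$ can be given distinct tickets. Moreover,

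$$\operatorname{cost}(\mathbf x^Q)\le\operatorname{cost}(\mathbf x)+\gamma(Q).\tag{3}$$

If some $\gamma(Q)$ is negative, this move lowers the cost. Otherwise Eq. 2 shows that every $\gamma(Q)$ is zero and that $\mathbf x$ has minimum cost. Equality then holds in Eq. 3, and Lemma 1(c) shows that the move lowers $\delta$. In both cases the pair $(\operatorname{cost},\delta)$ decreases lexicographically, so we eventually reach $\delta=0$. ■

**Corollary 1.** *Suppose that the lower bounds are zero, that $\mathbf T\ne\emptyset$, and that $\mathbf n$ exceeds the upper bounds by $E$ records in total. Then some table in $\mathbf T$ is obtained by changing at most $\beta(s)E$ records of $\mathbf n$.*

*Proof.* Issue $E$ extra tickets for the excess records, and leave them blank in some $\mathbf y\in\mathbf T$. Apply the preceding construction to a part $Q$ containing an extra ticket. It changes at most $\beta(s)$ records and lowers the excess. Repeat. ■

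### 3.1 One Bounded Cell

With a single restriction, as in a capture-recapture table, no new moves are needed.

**Theorem 2.** *If $\mathcal G$ is decomposable and $|Z|=1$, then $\mathcal F(\mathcal G)$ links the tables of $\mathbf T$ within $\mathbf T$.*

*Proof.* Let $Z=\{z\}$. By Theorem 1 it suffices to simulate an admissible replacement of a two-record subtable $\mathbf w$ by $\mathbf w'$.

Consider all tables with the marginals of $\mathbf w$, ignoring the bound. Each variable takes the same unordered pair of values in all of them. Hence either record determines the other, and at most one of these tables contains $z$.

The swaps on those $U_t$ for which the two records agree on $S_t$ act on this set as commuting involutions. By Dobra's theorem they act transitively. The graph of swaps is therefore connected and vertex-transitive, so it has no cut vertex. Consequently some path from $\mathbf w$ to $\mathbf w'$ has no interior table containing $z$. Adding the untouched records gives an admissible path. ■

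## 4 The Role of the Independence Graph

We write $P_4$ for the path on four vertices, with cliques $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$.

### 4.1 Graphs with an Induced $P_4$

As in De Loera and Onn (2006), large numbers will come from repeated doubling. The middle marginal lets us pay for each doubling with a constant number of zeros.

**Proposition 1.** *For every $m\ge1$ there are marginals for $P_4$, in a $3\times(2m+1)\times2m\times2$ table with $16m-8$ structural zeros, that admit exactly two tables. These tables have $6(2^m-1)$ records each and no record in common.*

*Proof.* The variable $X_1$ has categories $0,1,2$, and $X_4$ has categories $0,1$. The categories of $X_2$ are $b_1,\dots,b_{m+1},b'_1,\dots,b'_m$, and those of $X_3$ are $c_1,\dots,c_m,c'_1,\dots,c'_m$.

For each $j=1,\dots,m$, Table 1 lists five pairs $(X_2,X_3)$, called *links*. Over each link it specifies an *old* cell and a *new* cell.

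| | Link $(X_2,X_3)$ | Old $(X_1,X_4)$ | New $(X_1,X_4)$ | Weight |
|---|---|---|---|---|
| 1 | $(b_j,c_j)$ | $(0,0)$ | $(1,1)$ | $2^{j-1}$ |
| 2 | $(b_j,c'_j)$ | $(1,0)$ | $(2,1)$ | $2^{j-1}$ |
| 3 | $(b'_j,c'_j)$ | $(0,1)$ | $(1,0)$ | $2^{j-1}$ |
| 4 | $(b'_j,c_j)$ | $(1,0)$ | $(0,1)$ | $2^{j-1}$ |
| 5 | $(b_{j+1},c_j)$ | $(2,1)$ | $(0,0)$ | $2^j$ |

Table 1: Stage $j$ of the construction. When $X_2$ is $b_1$ or $b_{m+1}$, replace $X_1=2$ by $X_1=0$.

Let $\mathbf x$ place the weight of each link in its old cell. Call a category of $X_1$ *used at* $b$ if it occurs in an old or new cell with $X_2=b$. Over each link $(b,c)$, declare a structural zero in every cell that is neither old nor new and whose value of $X_1$ is used at $b$.

Each of $b_2,\dots,b_m$ has three links with four zeros apiece. Each of $b_1,b'_1,\dots,b'_m$ has two links with two zeros apiece, and $b_{m+1}$ contributes none. The total is $12(m-1)+4(m+1)=16m-8$.

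All remaining cells, other than the old and new ones, lie in a zero entry of a marginal of $\mathbf x$. Since the $\{2,3\}$-marginal is fixed, an admissible table arises by transferring some number $f_{jh}$ of records from the old cell to the new cell of link $h$ in stage $j$. The $\{1,2\}$-marginal is preserved exactly when

$$f_{j1}=f_{j2},\qquad f_{j3}=f_{j4},\qquad f_{j+1,1}=f_{j5}\quad(\text{the last for }j<m).$$

The $\{3,4\}$-marginal is preserved exactly when

$$f_{j2}=f_{j3},\qquad f_{j5}=f_{j1}+f_{j4}.$$

Thus each $f_{jh}$ is $f_{11}$ times the weight of its link. The first link has weight one, so $f_{11}\in\{0,1\}$. The two solutions are $\mathbf x$ and the table $\mathbf y$ that places all the weights in the new cells. The weights sum to $6(2^m-1)$. ■

**Theorem 3.** *If a decomposable graph $\mathcal G$ contains an induced $P_4$, then $\mu_{\mathcal G}(s)\ge2^{s/16}$ for all $s$, even when every bounded cell is a structural zero.*

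*Proof.* Hold the variables outside the path constant. For $s\ge8$, apply Proposition 1 with $m=\lfloor(s+8)/16\rfloor$, and note that $6(2^m-1)\ge3\cdot2^m\ge2^{s/16}$. For $s<8$, the trivial bound $\mu_{\mathcal G}(s)\ge2$ is enough. ■

### 4.2 Graphs without an Induced $P_4$

A decomposable graph with no induced $P_4$ is the comparability graph of a rooted forest: two variables are adjacent exactly when one is an ancestor of the other (Wolk, 1962; Golumbic, 1978). Its cliques are the paths from a root to a leaf. We add a variable with one category as a common root, and include it in $k$.

A *node* at a variable $v$ is an assignment of categories to $v$ and its ancestors. Nodes form a tree under restriction, and we identify a record with its set of $k$ nodes. Two tables have the same marginals exactly when they have the same count at each node.

A *socket* is a pair $(\nu,v)$, where $\nu$ is a node at the parent of $v$. The *branch* there of a record containing $\nu$ consists of its nodes at $v$ and the descendants of $v$. Exchanging two branches at the same socket preserves all node counts.

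Let $\mathcal N$ be the set of nodes of the cells in $Z$, so that $|\mathcal N|\le ks$. A *pattern* is a nonempty subset of $\mathcal N$ that is closed under taking parents and has at most one node at each variable. There are at most $P=(s+1)^k$ patterns. The pattern of a record is its intersection with $\mathcal N$. A cell of $Z$ is the only record with its pattern, so the bounds can be read as bounds on $s$ patterns.

**Lemma 4.** *Let $q\ge2$. Suppose that any two tables of patterns with equal node counts that respect the bounds are linked, within the bounds, by moves of degree at most $q$. Then the same holds for tables of records.*

*Proof.* A record consists of its pattern and a *loose* branch, disjoint from $\mathcal N$, at each socket that the pattern leaves empty. In any multiset of patterns, the number that leave a given socket empty is determined by the node counts. A move on patterns therefore lifts to records: redistribute the loose branches of the records involved.

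It remains to link two tables with equal marginals and the same multiset of patterns. Pair their records by pattern. At a socket $(\nu,v)$, the loose branches form two tables with equal clique marginals for the graph on $v$ and its descendants. Dobra's theorem makes these two tables equal by primitive swaps, and exchanges of branches then put each branch on the correct record. No pattern changes. Treat the sockets in turn. ■

**Theorem 4.** *If $\mathcal G$ is a fixed decomposable graph with no induced $P_4$, then $\mu_{\mathcal G}(s)\le2^{o(s)}$ as $s\to\infty$.*

*Proof.* Fix $0<\eta<1$, and let $s$ be large in terms of $k$ and $\eta$. Constants in $O(\cdot)$ depend only on $k$. For a sufficiently large constant $\kappa=\kappa(k)$, put

$$\Gamma=\lceil2^{\kappa\eta s}\rceil,\qquad M=k\Gamma,\qquad N_0=(\Gamma+1)MP.$$

We show that moves of degree at most $N_0=2^{O(\eta s)}$ suffice. Since $\eta$ is arbitrary, this proves the theorem.

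By Lemma 4 we may consider admissible tables of patterns $\mathbf x,\mathbf y$ with equal node counts. We use induction on their size $N$. If $N\le N_0$, one move is enough. If $N>N_0$, it is enough to reach two tables that share a pattern. We can then set that copy aside, lower its bound if it has one, and apply the induction hypothesis.

*Step 1: a short list of frequent patterns.* Discard from each table the patterns that occur in it fewer than $M$ times. By Carathéodory's theorem, the remaining node counts of each table are a nonnegative real combination of at most $ks$ of its remaining patterns. Call these patterns *members*, with sign $+$ for $\mathbf x$ and $-$ for $\mathbf y$. Their weights sum to at least $N-MP$. Their signed, weighted node counts form a vector $\rho$ with $\|\rho\|_\infty\le MP$.

Let $\deg\nu$ be the number of members containing the node $\nu$. These numbers sum to at most $2k^2s$. There are integers $\Delta\ge\Delta_0\ge1/\eta$, bounded in terms of $k$ and $\eta$, such that

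$$\sum_{\Delta_0<\deg\nu\le\Delta}\deg\nu\le\eta s,\qquad\sum_{\Delta<\deg\nu\le\Delta^6}\deg\nu\le\frac{\eta s}{\Delta_0}.\tag{4}$$

To find them, put $a_0=\lceil1/\eta\rceil$ and $a_{j+1}=a_j^6$. Divide the intervals $(a_j,a_{j+1}]$ into consecutive runs, where a run starting at $a_j$ contains $a_j$ intervals. One of the first $\lceil2k^2/\eta\rceil$ runs carries total degree at most $\eta s$. Let $\Delta_0$ be its starting point, and let $(\Delta,\Delta^6]$ be the interval in it that carries the least total degree.

*Step 2: detaching branches.* Call a node *light* if its degree is at most $\Delta$, and *heavy* if its degree exceeds $\Delta^6$. Descendants of light nodes are light, so the light nodes form disjoint maximal subtrees, called *blocks*. Declare a member *exceptional* if it contains a node that is neither light nor heavy. By Eq. 4 there are at most $\eta s/\Delta_0$ such members.

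Every other member consists of its heavy nodes and its nonempty intersections with blocks. Keep one such intersection, if there is any, together with the heavy nodes; this is the *stem* of the member. The other intersections are its *twigs*. Each twig is a whole branch at a socket with a heavy node.

Colour all twigs independently and uniformly with $\Delta^4$ colours. A *class* consists of the twigs with a given sign, socket and colour. There are at most $2k^2s/\Delta^6$ heavy nodes, and hence at most $4k^3s/\Delta^2$ classes. A *variant* of a member is a pattern obtained by replacing each of its twigs by one in the same class. A member is *spoiled* if it has a variant, other than itself, that belongs to $Z$.

Fix $z\in Z$. A member spoiled by $z$ shares a light node of its stem with $z$, which leaves at most $k\Delta$ candidates. For each candidate, fix a socket at which its twig differs from the branch of $z$. At most $\Delta$ other members have that branch as a twig, and each has the required colour with probability $\Delta^{-4}$. The expected number of spoiled members is therefore at most $ks/\Delta^2$.

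Fix a colouring that attains this bound. Declare the spoiled members exceptional too, and remove their twigs from the classes. Since $\Delta^2\ge\Delta_0/\eta$, the numbers of classes, of exceptional members and of non-light nodes are all $O(\eta s/\Delta_0)$.

*Step 3: a small relation.* Introduce a nonnegative unknown for every exceptional member, and for the stem and each twig of every other member. Impose two kinds of equations:

- the signed count at each node $\nu$ equals $\rho(\nu)$;
- in each class, the twigs have the same total weight as the stems they came from.

Giving each unknown the weight of its member solves this system, with total weight at least $N-MP>\Gamma MP$. There are $O(s)$ columns, each an integer vector of $\ell_1$-norm at most $2k$. A minor of order $n$ is thus at most $(2k)^n$ in absolute value.

Call a row *global* if it belongs to a class, to a non-light node, or to a node of an exceptional member. There are $q=O(\eta s/\Delta_0)$ global rows. The others are *local*.

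The nonzero local entries of a column lie in a single block. Group the columns by this block, and put each column with no local entries in a group of its own. The group of a block has no more columns than the degree of its top node, which is at most $\Delta$. By Eq. 4, any $q+1$ groups together contain at most

$$(q+1)\Delta_0+\eta s=O(\eta s)\tag{5}$$

columns.

Consider a vertex of the solution polyhedron. Its support is a set of independent columns. At most $q$ groups meet this support in a set that is dependent on the local rows, since otherwise a nonzero combination of these dependencies would also vanish on the global rows. In every other group, Cramer's rule on the local rows bounds the unknowns by $\Delta(2k)^\Delta MP$. After substituting these values, only $O(\eta s)$ unknowns remain, by Eq. 5. A second use of Cramer's rule bounds the total weight of the vertex by $2^{O(\eta s)}MP\le\Gamma MP$.

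Our solution is heavier than every vertex, so the polyhedron is unbounded. Take an extreme ray of its recession cone. Its support is a minimal dependent set of columns. Each group that meets the support gives a dependency on the local rows, so there are at most $q+1$ such groups. By Eq. 5 and Cramer's rule, the ray contains a nonzero integer vector of total weight at most $2^{O(\eta s)}\le\Gamma$.

The class equations allow us to attach the twigs counted by this vector to its stems. We obtain nonempty tables $\mathbf g^+$ and $\mathbf g^-$ with equal node counts and size at most $\Gamma$. They consist of exceptional members and variants of non-exceptional members of the corresponding sign.

*Step 4: using the relation.* Each pattern of $\mathbf g^+$ can be assembled by exchanging twigs among at most $k$ copies of members. Since each member of sign $+$ occurs at least $M=k\Gamma$ times in $\mathbf x$, we can use distinct copies throughout. A copy that changes is always a variant of the unspoiled member it started as. Hence no count on $Z$ rises above its initial value.

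We thus reach an admissible table $\mathbf x'\ge\mathbf g^+$ by moves of degree two. In the same way we reach $\mathbf y'\ge\mathbf g^-$. If these two tables share a pattern, we are done. Otherwise $\mathbf x'-\mathbf g^++\mathbf g^-$ is admissible, because each of its entries is at most the corresponding entry of $\mathbf x'$ or of $\mathbf y'$. It is one move of degree at most $\Gamma$ away from $\mathbf x'$, and it shares a pattern with $\mathbf y'$. ■

Theorems 1, 3 and 4 together give the announced characterization.

**Corollary 2.** *For a fixed decomposable graph $\mathcal G$, we have $\mu_{\mathcal G}(s)=2^{\Theta(s)}$ if and only if $\mathcal G$ contains an induced $P_4$.*

## 5 Examples

All the examples use the marginals of $P_4$.

**Example 1.** Theorem 2 does not extend to two cells. For binary variables, the four tables

$$\{(a,0,0,a'),\ (1-a,0,1,0),\ (0,1,0,1-a')\},\qquad a,a'\in\{0,1\},$$

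are the only ones with their marginals. Structural zeros at $0001$ and $1000$ leave $\{0000,1010,0101\}$ and $\{1001,0010,0100\}$. A move of degree three is needed. ■

**Example 2.** Dobra (2003) uses primitive swaps to find a replacement for a table with small sensitive counts. The table $\mathbf x$ of Proposition 1 has a count of one in the old cell of its first link. The only admissible table that changes this count is $\mathbf y$. Protecting one individual therefore forces the agency to alter all $6(2^m-1)$ records. With $m=20$, there are 312 structural zeros and more than six million altered records. In particular, the bound in Corollary 1 must be exponential in $s$ even for $E=1$. ■

**Example 3.** Exponential growth persists when all marginal entries are positive. In Proposition 1 take $m\ge2$, and add a category $3$ to $X_1$ and a category $2$ to $X_4$. Over each link forbid the ten cells that are neither old nor new, for $50m$ zeros in all. For each pair $(b,c)$ that is not a link and each category $a$ not used at $b$, add one record $(a,b,c,2)$ to both $\mathbf x$ and $\mathbf y$. Every marginal entry is now positive.

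In an admissible table, the records with an unused value of $X_1$ lie off the links, and by counting they are all the records off the links. The same holds for the records with $X_4=2$. The records on the links therefore have the marginals of the original $\mathbf x$, and form the original $\mathbf x$ or $\mathbf y$. A move of degree at least $6(2^m-1)$ is still required. ■

**Example 4.** In Theorem 1, cells of the full table cannot be replaced by cells of an arbitrary marginal. Let $X_1,X_4$ be binary, and let $X_2,X_3$ take values modulo $m\ge2$. Take the records $(1,j,j,1)$ and $(0,j,j+1,0)$ for all $j$, and require the single marginal cell $(X_1,X_4)=(1,0)$ to remain empty.

Since $X_1$ and $X_4$ have equally many ones, they must agree in every record. The records with $X_1=1$ then form a perfect matching in the cycle of length $2m$ given by the $\{2,3\}$-marginal. There are exactly two admissible tables, and the move between them has degree $2m$. ■

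## 6 Conclusions

Dobra's basis tolerates one restricted cell in every decomposable model, but not always two. With $s$ restricted cells, decomposability still makes the size of the moves independent of the dimension and of the numbers of categories. The reduction to two-way tables is lost, however. Two-way tables with $s$ structural zeros need moves of order at most $\sqrt s$, while a model with three cliques can need exponentially large ones.

Two quantitative questions remain. We have placed the base of the exponential only between $2^{1/16}$ and $4$. For graphs with no induced $P_4$, the proof of Theorem 4 gives a very small saving in the exponent and is not uniform in the graph, so it does not identify the true rate of growth.
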